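# Superexponential error growth in tree tensor network Nyström approximation with Khatri–Rao sketchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** To round tensors efficiently, Bucci and Verzella run their tree tensor network Nyström method (TTNN) with Khatri–Rao sketchings whose factors are shared by all nodes. We study how far their error analysis extends to this setting, for real Gaussian factors, exact arithmetic and unregularized pseudoinverses. For tensor trains of order $d$, with fixed target rank $r\ge4$ and fixed oversampling $p$, the worst-case median relative error is $\exp(\Theta(d^{3/2}))$. The lower bound uses inputs of ranks at most $r+1$, and it remains superexponential when $p$ grows polynomially with $d$. For every tree of depth $L$ and every $r\ge4$, an expected error bound relative to the best approximation of rank $r-1$ holds if $p\ge L$, and fails for every constant if $p\le L-13$. If $r+p\le L-11$, a fixed tensor of zeros and ones has infinite expected error.

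## 1. Introduction

The generalized Nyström method approximates a matrix from two linear sketches [17]. It has been extended to the Tucker format [6], to tensor trains (TT) [2, 14] and, by Bucci and Verzella [7], to arbitrary tree tensor networks. For independent, unstructured Gaussian sketchings, they prove that the expected error of TTNN is quasi-optimal, with a constant exponential in the number of nodes.

Unstructured sketchings are too expensive when the input is already compressed. For this case, [7, section 7] draws one pair of small matrices per mode and forms every sketching as a Khatri–Rao product of these. The reported accuracy is good, but no probabilistic guarantee is given. Streaming TT approximation with Khatri–Rao sketchings is also used in [5].

Much is known about a single Khatri–Rao matrix. Embedding and injection estimates appear in [4, 8, 18], small-ball estimates in [13], and lower bounds exponential in the order in [1, 16]. One-sided rounding with structured sketchings is studied in [3, 10]. These results, together with the Gaussian bound of [7], might suggest that TTNN with Khatri–Rao sketchings also loses at most an exponential factor.

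This paper shows that it can lose much more. We assume real Gaussian factors and exact pseudoinverses, and we obtain two results.

- **Typical error.** For TT with fixed $r\ge4$ and $p$, the worst-case median relative error is $\exp(\Theta(d^{3/2}))$ (Theorems 4.2 and 5.4). For fixed $r\ge 4$ and large $d$, a lower bound $\exp(cd^{3/2}/\log^4(r+p))$ holds as long as $\log(r+p)\le d^{1/9}$.
- **Expected error.** For $r\ge4$ and any tree of depth $L$, the oversampling needed for a bound in expectation is $L$, up to an absolute additive constant (Theorems 4.3 and 5.5).

To our knowledge, neither effect has been established before. Both come from the shared factors. The logarithm of a product of $K$ Gaussian variables fluctuates on the scale $\sqrt K$. We construct a tensor for which the same fluctuation amplifies the error again and again along a path of the tree.

Section 2 collects estimates for Gaussian multilinear forms, and section 3 recalls the method. Section 4 contains the upper bounds and section 5 the lower bounds. Section 6 discusses what remains open.

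## 2. Gaussian multilinear forms

Let $g$ denote a standard normal variable, and put $\log_+x=\max\{0,\log x\}$. A *form of order $t$* is a nonzero multilinear function $f$ of $t$ independent standard Gaussian vectors, possibly of length one. We write $\|f\|=(\mathbb E|f|^2)^{1/2}$, which is the Frobenius norm of its coefficients.

**Lemma 2.1.** *Let $f$ be a form of order $t$.*

*(a) For $s\in(-1,0)\cup[2,\infty)$, we have $\mathbb E|f|^s\le(\mathbb E|g|^s)^t\|f\|^s$. This also holds for vector-valued $f$.*

*(b) For scalar $f$ and $|s|\le1/2$, we have $\mathbb E\exp\big(s(\log|f|-\mathbb E\log|f|)\big)\le e^{Cs^2t}$, with $C$ absolute.*

*Proof.* (a) Given all vectors but one, $|f|^2$ is distributed as $\sum_i\lambda_ig_i^2$ with $\lambda_i\ge0$. By convexity of $x^{s/2}$, the conditional moment is at most $\mathbb E|g|^s(\sum_i\lambda_i)^{s/2}$. The sum $\sum_i\lambda_i$ is the squared length of a vector-valued form of order $t-1$ and norm $\|f\|$, so induction applies.

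(b) Let $\mathbb E_i$ average over the $i$th vector. Given the other vectors, $\log|f|-\mathbb E_i\log|f|$ is distributed as $\log|g|-\mathbb E\log|g|$. Its average over the later vectors is the $i$th Doob martingale difference of $\log|f|$. By Jensen's inequality, the conditional moment generating function of this difference is at most that of $\log|g|-\mathbb E\log|g|$, hence at most $e^{Cs^2}$. ∎

By (b) and the usual exponential bound for a maximum, any $N$ scalar forms of order at most $t$, however dependent, satisfy
$$
\mathbb E\max_i\big|\log|f_i|-\mathbb E\log|f_i|\big|\le C\big(\sqrt{t\log 2N}+\log 2N\big).\tag{2.1}
$$

**Lemma 2.2.** *Let $f\neq0$ be a homogeneous polynomial of degree $k$ in independent standard normal variables, and let $f_1$ be one of its monomial terms. Then $\mathbb E\log_+|f_1/f|\le C_k$.*

*Proof.* The Carbery–Wright inequality [9] states that $\mathbb P(|f|\le\epsilon\|f\|)\le Ck\epsilon^{1/k}$ for every nonzero polynomial of degree at most $k$, where $\|f\|^2=\mathbb Ef^2$. With Chebyshev's inequality, it gives $\mathbb E\big|\log|f|-\log\|f\|\big|\le C_k$, and the same for $f_1$. The coefficients of $f$ are also its Hermite coefficients of degree $k$. Hence $\|f_1\|\le C_k\|f\|$. ∎

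**Lemma 2.3.** *Let $Y$ be the column-wise Khatri–Rao product of $t$ independent standard Gaussian matrices with $m$ columns, and let $Q$ have $k\le m$ orthonormal columns. Then $Y^TQ$ almost surely has rank $k$, and*
$$
\mathbb E\|(Y^TQ)^\dagger\|_2^s\le C(m,s)^t\qquad\text{for }0<s<m-k+1.
$$

*Proof.* The rows $M_j$ of $M=Y^TQ$ are independent, and each almost surely avoids any given hyperplane. Thus any $k$ of them are linearly independent. For $|J|=k-1$, let $z_J$ be a unit vector orthogonal to the rows in $J$. The Cauchy–Binet formula gives
$$
\det(M^TM)\ge\det(M_JM_J^T)\sum_{j\notin J}(M_jz_J)^2.
$$
Consequently,
$$
\|M^\dagger\|_F^2=\frac{\sum_J\det(M_JM_J^T)}{\det(M^TM)}
\le\sum_J\prod_{j\notin J}|M_jz_J|^{-2/(m-k+1)}.
$$
Given $M_J$, the variables $M_jz_J$ are independent forms of norm one. Lemma 2.1(a) completes the proof. ∎

## 3. Tree tensor network approximation with Khatri–Rao sketchings

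An *index tree* has root $\{1,\dots,d\}$, and the children of each node are disjoint, nonempty, proper subsets of it. Let $L$ be its depth. For a node $v$, let $\deg v$ be its number of children and $F_v$ the set of its modes that lie in no child. Sums and products over $v$ exclude the root, so they have at most $2d$ terms. The TT tree has nodes $\{1,\dots,\ell\}$ and depth $d-1$.

Let $0\ne\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$, and let $\mathcal T^v$ be its matricization with row modes $v$. We denote by $\varepsilon_{\hat r}$ the Frobenius distance from $\mathcal T$ to the tensors whose matricizations at all nodes have rank at most $\hat r$.

Put $m=r+p$. Draw independent standard Gaussian factors $X^{(i)}\in\mathbb R^{n_i\times r}$ and $Y^{(i)}\in\mathbb R^{n_i\times m}$. Following [7, sections 4 and 7], define
$$
X_v=\bigodot_{i\notin v}X^{(i)},\qquad Y_v=\bigodot_{i\in v}Y^{(i)},\qquad
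\Omega_v=Y_v^T\mathcal T^vX_v,\qquad P_v=\mathcal T^vX_v\Omega_v^\dagger Y_v^T .
$$
The TTNN approximant $\widehat{\mathcal T}$ is obtained by applying each $P_v$ to the modes in $v$, parents before children.

Let $Q_v$ be an orthonormal basis of the range of $\mathcal T^vX_v$. By Lemma 2.3, almost surely $P_v=Q_v(Y_v^TQ_v)^\dagger Y_v^T$.

**Remark 3.1.** A node with $\operatorname{rank}\mathcal T^v\le r$ can almost surely be omitted. Indeed, $P_v$ is then the identity on the range of $\mathcal T^v$. Projections at ancestors of $v$, and at nodes disjoint from $v$, keep the columns of the mode-$v$ matricization in this range.

## 4. Error analysis

### 4.1. A product bound

We begin with the telescoping argument of [7, 14], but we measure each projection in sketched coordinates. Define
$$
Z_v=\Big(\bigotimes_{w\text{ child of }v}Y_w\Big)\otimes I_{F_v},\qquad
\kappa_v=\max\{1,\|Z_v^TQ_v(Y_v^TQ_v)^\dagger\|_2\},
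$$
and let $E_v=(I-Q_vQ_v^T)\mathcal T^v$.

**Lemma 4.1.** *Almost surely,*
$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le\Big(\prod_v\kappa_v\Big)\sum_vH_v\|E_v\|_F,\tag{4.1}
$$
*where $\mathbb E[H_v^s\mid X]\le C(m,s)^d$ for every $s>0$. Moreover, for $1\le\hat r\le r$ and $0<s<r-\hat r+1$,*
$$
\mathbb E\|E_v\|_F^s\le C(r,s)^d\,\varepsilon_{\hat r}^s.\tag{4.2}
$$

*Proof.* Let $R_v$ be the product of the projections at $v$ and its descendants. Then $R_v=(\bigotimes_wR_w\otimes I)P_v$, where $w$ ranges over the children. Induction gives $R_v=N_vY_v^T$ with $\|N_v\|_2\le\prod_{u\subseteq v}\kappa_u$.

Order the nodes with parents first. Then
$$
\mathcal T-\widehat{\mathcal T}=\sum_v\Big(\prod_{w\text{ after }v}P_w\Big)(I-P_v)\mathcal T .
$$
The nodes after $v$ form complete subtrees. Their roots are the children of $v$ and some nodes disjoint from $v$. Let $Z'$ be the Kronecker product of the $Y_w$ at the latter roots, with the identity on the other modes outside $v$. Since $(I-P_v)\mathcal T^v=(I-P_v)E_v$, the $v$th summand has norm at most
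$$
\Big(\prod_{w\text{ after }v}\kappa_w\Big)\big(\|Z_v^TE_vZ'\|_F+\kappa_v\|Y_v^TE_vZ'\|_F\big).
$$
Define $H_v\|E_v\|_F$ as the sum of these two Frobenius norms, with $H_v=0$ if $E_v=0$. Given $X$, each of the two matrices consists of at most $m^d$ vector-valued forms of norm $\|E_v\|_F$. Lemma 2.1(a) therefore bounds the moments of $H_v$.

For (4.2) we argue as in [12]. Let $V$ contain the leading $\min\{\hat r,\operatorname{rank}\mathcal T^v\}$ right singular vectors, and put $R=\mathcal T^v(I-VV^T)$. Then $\|R\|_F\le\varepsilon_{\hat r}$ and
$$
\|E_v\|_F\le\|\mathcal T^v-\mathcal T^vX_v(V^TX_v)^\dagger V^T\|_F
\le\|R\|_F+\|RX_v\|_F\|(V^TX_v)^\dagger\|_2 .
$$
Now apply Lemmas 2.1(a) and 2.3 and Hölder's inequality. ∎

In particular, $\widehat{\mathcal T}=\mathcal T$ almost surely if $\varepsilon_r=0$.

### 4.2. Probabilistic analysis

**Theorem 4.2 (Upper bound for the typical error).** *For every index tree and every $\mathcal T$ with $\varepsilon_r>0$,*
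$$
\mathbb E\log_+\frac{\|\mathcal T-\widehat{\mathcal T}\|_F}{\varepsilon_r}
\le C(r,p)\Big(d+\sum_v\sqrt{|v|\deg v}\Big).
$$

*Proof.* By Lemma 4.1 with $s=1/2$ and Jensen's inequality, the sum in (4.1) contributes at most $Cd$. It remains to bound $\mathbb E\log\kappa_v$, and we do so given $X$.

Let $M$ be the top square block of $Y_v^TQ_v$. Then $\kappa_v\le\max\{1,\|Z_v^TQ_vM^{-1}\|_F\}$. The matrix $Z_v^TQ_vM^{-1}$ has $m^{\deg v}$ blocks, one for each choice of a column of $Y_w$ at every child $w$.

Contract the modes $F_v$ of such a block $B$ with fresh Gaussian vectors. The result is $y^TQ_vM^{-1}$, where $y$ is a Kronecker product of $|v|$ independent Gaussian vectors. Lemma 2.1(a) with exponent $-1/2$, and the monotonicity of power means, give
$$
\|B\|_F^s\le C^{s|F_v|}\,\mathbb E_{\rm fresh}\|y^TQ_vM^{-1}\|_2^s\qquad(s>0).
$$

The vector $y$ may depend on $M$. We therefore insert a copy $M'$ of $M$ that is independent of everything else:
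$$
y^TQ_vM^{-1}=(y^TQ_vM'^{-1})(M'M^{-1}).
$$
By Cramer's rule, every entry of either factor is a ratio of two variables distributed as $\det M$. This determinant is a form of order at most $r|v|$. By Lemma 2.1(b) and Hölder's inequality, a product of two such ratios has $s$th absolute moment at most $e^{Cs^2|v|}$ for $0<s\le1/8$. Subadditivity of $x^s$ now yields
$$
\mathbb E\kappa_v^s\le1+r^2m^{\deg v}C^{s|F_v|}e^{Cs^2|v|}.
$$
Take $s=\frac18\sqrt{(1+\deg v)/(1+|v|)}$. Jensen's inequality gives
$$
\mathbb E\log\kappa_v\le C\big(|F_v|+\sqrt{|v|(1+\deg v)}\big).
$$
The sets $F_v$ are disjoint, and so are the leaves. Summing over $v$ proves the claim. ∎

For fixed $r$ and $p$, the bound is $O(d\sqrt L)$ by the Cauchy–Schwarz inequality. It is $O(d^{3/2})$ for TT and $O(d)$ for the complete binary tree with $d$ leaves.

**Theorem 4.3 (Upper bound for moments).** *Let $1\le\hat r\le r$ and $0<q<\min\{(p+1)/L,\ r-\hat r+1\}$. Then*
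$$
\mathbb E\|\mathcal T-\widehat{\mathcal T}\|_F^q\le C(d,r,p,q)\,\varepsilon_{\hat r}^q .
$$
*In particular, this holds with $q=1$ if $p\ge L$ and $\hat r<r$.*

*Proof.* Condition on $X$, and put $\xi_v=1+\|(Y_v^TQ_v)^\dagger\|_2$. Then $\kappa_v\le(1+\|Z_v^TQ_v\|_F)\xi_v$. Choose $q<s<(p+1)/L$. Nodes on one level are disjoint, so their $\xi_v$ are independent. Hölder's inequality across the levels and Lemma 2.3 give
$$
\mathbb E\prod_v\xi_v^s\le\prod_v(\mathbb E\xi_v^{sL})^{1/L}\le C .
$$
All moments of $H_v$ and $\|Z_v^TQ_v\|_F$ are bounded independently of $X$ and of the mode sizes. Another application of Hölder's inequality bounds the conditional $q$th moment of (4.1) by $C\sum_v\|E_v\|_F^q$. We conclude with (4.2). ∎

## 5. Lower bounds

### 5.1. A tensor with alternating ranks

Let $r\ge4$. Choose integers $K_0,K\ge1$ and $n\ge2$ with $K_0+2K+n=L+1$. Along a longest path of the tree, select one mode from the leaf and one from each difference of consecutive nodes. Going upwards, the selected modes are

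- $K_0$ *scalar* modes, of size $1$;
- $K$ *left* modes, of size $2$;
- $n$ *middle* modes, of size $r-1$, with basis $e_0,\dots,e_{r-2}$;
- $K$ *right* modes, of size $2$.

The other $d-L-1$ modes are called *extra* and have size $1$. Larger mode sizes can be obtained by padding with zeros, which does not change the distribution of the error.

On the left modes, and also on the right modes, put $\alpha_s=e_s^{\otimes K}$ for $s=1,2$. Let $\phi=\sum_{c=1}^{r-2}e_c\otimes e_c$. On the middle modes, let $S_1$ be the product of copies of $\phi$ on the pairs $(1,2),(3,4),\dots$, and let $S_2$ be the analogous product on $(2,3),(4,5),\dots$. Unpaired modes carry $e_1$. These are the two dimer patterns familiar from the Majumdar–Ghosh chain [15]. For $0<\eta\le1$, define
$$
\mathcal T_\eta=\alpha_1\otimes S_1\otimes\alpha_1+\alpha_2\otimes S_2\otimes\alpha_2
+\eta\big(\alpha_1\otimes e_0^{\otimes n}\otimes\alpha_2+\alpha_2\otimes e_0^{\otimes n}\otimes\alpha_1\big).
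$$
Its norm is at most $2r^n$.

For $1\le\ell<n$, the index $\ell$ will refer to the path node that contains exactly $\ell$ middle modes. Every other node has rank at most $r$: a path node has rank at most $2$, and a node off the path contains at most one selected mode. By Remark 3.1,
$$
\widehat{\mathcal T}_\eta=P_1\cdots P_{n-1}\mathcal T_\eta .
$$

At node $\ell$, the ranks of $S_1$ and $S_2$ are $k_\ell$ and $r-1-k_\ell$, where $k_\ell=r-2$ for odd $\ell$ and $k_\ell=1$ for even $\ell$. Therefore
$$
\mathcal T_\eta^\ell=U_\ell\tilde U_\ell^T+\eta(u_{\ell1}\tilde u_{\ell2}^T+u_{\ell2}\tilde u_{\ell1}^T),\qquad
u_{\ell s}=\alpha_s\otimes e_0^{\otimes\ell},\quad\tilde u_{\ell s}=e_0^{\otimes(n-\ell)}\otimes\alpha_s .
$$
Here $U_\ell$ and $\tilde U_\ell$ are the zero-one matrices with $r-1$ columns obtained by expanding the pair that is cut. The total rank is $r+1$.

For small $\eta$, the projection $P_\ell$ essentially retains $U_\ell$ and one combination of $u_{\ell1}$ and $u_{\ell2}$. The alternation of $k_\ell$ makes this combination switch from one node to the next. The next two subsections measure the resulting amplification.

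### 5.2. A product formula for the approximant

We follow the scalar
$$
F(\eta)=\eta^{-1}\big\langle\widehat{\mathcal T}_\eta,\ \alpha_1\otimes e_0^{\otimes n}\otimes(\alpha_1+\alpha_2)\big\rangle ,
$$
which satisfies $\|\widehat{\mathcal T}_\eta\|_F\ge\eta|F(\eta)|/\sqrt2$. From now on, $J$ is an $r$-element subset of $\{1,\dots,m\}$, and $Y_{\ell,J}$ consists of the corresponding columns of $Y_\ell$. Put
$$
\theta^J_{\ell s}=\det\big(Y_{\ell,J}^T[U_\ell,u_{\ell s}]\big),\qquad
\tilde\theta_{\ell s}=\det\big(X_\ell^T[\tilde U_\ell,\tilde u_{\ell s}]\big),\qquad
\rho_\ell=\tilde\theta_{\ell1}/\tilde\theta_{\ell2},
$$
and set $\rho_n=1$. By Cauchy–Binet, the vector of $r\times r$ minors of $\Omega_\ell$ equals $\eta\omega_\ell+\eta^2\omega_\ell'$, where $\omega_\ell$ and $\omega'_\ell$ do not depend on $\eta$ and
$$
\omega_\ell^J=\theta^J_{\ell1}\tilde\theta_{\ell2}+\theta^J_{\ell2}\tilde\theta_{\ell1}.
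$$

**Lemma 5.1.** *Almost surely, $F(0):=\lim_{\eta\to0}F(\eta)=\prod_{\ell=1}^{n-1}\gamma_\ell$, where*
$$
\gamma_\ell=\frac{\sum_J(\theta^J_{\ell1}+\rho_\ell\theta^J_{\ell2})(\theta^J_{\ell1}+\rho_{\ell+1}\theta^J_{\ell2})}{\sum_J(\theta^J_{\ell1}+\rho_\ell\theta^J_{\ell2})^2}.\tag{5.1}
$$

*Proof.* Setting the $\ell$th middle index of $\mathcal T_\eta$ to $0$ leaves the matrix $\eta B_\ell$, where $B_\ell=u_{\ell-1,1}\tilde u_{\ell2}^T+u_{\ell-1,2}\tilde u_{\ell1}^T$. Hence
$$
F(\eta)=\alpha_1^TB_1\prod_{\ell=1}^{n-1}\big(X_\ell\,\eta\Omega_\ell^\dagger\,Y_\ell^TB_{\ell+1}\big)\,(\alpha_1+\alpha_2).\tag{5.2}
$$
Let $z_\ell$ solve $\tilde U_\ell^TX_\ell z_\ell=0$ and $\tilde u_{\ell2}^TX_\ell z_\ell=1$. Then $\tilde u_{\ell1}^TX_\ell z_\ell=\rho_\ell$. Choose $Z$ with $\tilde U_\ell^TX_\ell Z=I$. As $\eta\to0$,
$$
\Omega_\ell[Z,z_\ell/\eta]\longrightarrow Y_\ell^T[U_\ell,\ u_{\ell1}+\rho_\ell u_{\ell2}].
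$$
The limit almost surely has full column rank. Let $h_\ell^T$ be the last row of its pseudoinverse. Since $[Z,z_\ell/\eta]$ is invertible, $\eta\Omega_\ell^\dagger\to z_\ell h_\ell^T$.

Substituting this in (5.2) gives the factors $\gamma_\ell=h_\ell^TY_\ell^T(u_{\ell1}+\rho_{\ell+1}u_{\ell2})$. Cramer's rule for the normal equations, followed by Cauchy–Binet, gives (5.1). ∎

The next lemma returns from the limit to a positive value of $\eta$.

**Lemma 5.2.** *Fix sketchings for which Lemma 5.1 holds and $\eta_0\|\omega'_\ell\|_2\le\|\omega_\ell\|_2$ for all $\ell$. If $\eta$ is uniform on $[\eta_0/2,\eta_0]$, then $\mathbb E_\eta\log_+|F(0)/F(\eta)|\le C_rn$.*

*Proof.* We may assume $F(0)\ne0$. Put
$$
D_\ell(\eta)=\|\omega_\ell+\eta\omega'_\ell\|_2^2=\eta^{-2}\det(\Omega_\ell^T\Omega_\ell).
$$
The matrix $D_\ell\,\eta\Omega_\ell^\dagger=\eta^{-1}\operatorname{adj}(\Omega_\ell^T\Omega_\ell)\Omega_\ell^T$ is bounded at zero, so it is a polynomial in $\eta$ of degree at most $2r$. By (5.2), $N=F\prod_\ell D_\ell$ is a polynomial of degree at most $2rn$.

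For $\eta\le\eta_0$ we have $D_\ell(\eta)\le4D_\ell(0)$, so $|F(0)/F(\eta)|\le4^n|N(0)/N(\eta)|$. Factor $N(\eta)/N(0)=\prod_i(1-\zeta_i\eta/\eta_0)$ and use
$$
\sup_{\zeta\in\mathbb C}\int_{1/2}^1\log_+\frac1{|1-\zeta\tau|}\,d\tau<\infty .\qquad∎
$$

### 5.3. Growth of the product

The scalar, left and right modes enter $F$ only through the products
$$
w_j=\prod_{i\text{ scalar}}Y^{(i)}_{1j},\qquad
a_{js}=\prod_{i\text{ left}}Y^{(i)}_{sj},\qquad
\tilde a_{js}=\prod_{i\text{ right}}X^{(i)}_{sj}.
$$
In this subsection we suppose that
$$
w_j=e^{W_j}g_j,\qquad a_{js}=e^{A_{js}}g_{js},\qquad\tilde a_{js}=e^{\tilde A_{js}}\tilde g_{js},\tag{5.3}
$$
with fixed exponents and independent standard normal variables. The factors of the middle and extra modes remain standard Gaussian. Define
$$
M_k(J)=\sum_{j\in J}W_j+\max_{I\subseteq J,\ |I|=k}\Big(\sum_{j\in I}A_{j1}+\sum_{j\in J\setminus I}A_{j2}\Big).
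$$
Define $\tilde M_k$ in the same way from $\tilde A$, with $J=\{1,\dots,r\}$ and $W=0$.

Call $J_0$ *dominant* if it maximizes $M_k$ for every $1\le k\le r-1$. For such a set, put
$$
t_\ell=M_{k_\ell+1}(J_0)-M_{k_\ell}(J_0),\qquad\tilde t_\ell=\tilde M_{k_\ell+1}-\tilde M_{k_\ell}\qquad(1\le\ell<n),
$$
and set $\tilde t_n=0$.

**Lemma 5.3.** *Suppose that $J_0$ is dominant. Let $n'=n+d-L-1$ and $\sigma=\sqrt{n'\log m}+\log m$, and put*
$$
G=\sum_{\ell=1}^{n-1}\big(\max\{t_\ell,\tilde t_{\ell+1}\}-\max\{t_\ell,\tilde t_\ell\}\big).
$$
*Then $\mathbb E\,(G-\log|F(0)|)_+\le C_rn\sigma$.*

*Proof.* Fix $\ell$ and write $k=k_\ell$. Here $O(\sigma)$ denotes a random variable whose expected modulus is at most $C_r\sigma$.

Expand $\theta^J_{\ell s}$ along its three groups of columns: those from $S_1$, those from $S_2$, and the last one. The terms are indexed by the partitions $J=I\sqcup I'\sqcup\{j\}$ with $|I|=k$, and they equal
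$$
\pm\Big(\prod_{i\in J}w_i\Big)\,a_{js}\prod_{i\in I}a_{i1}\prod_{i\in I'}a_{i2}\cdot c_{I,I',j}.
$$
The coefficient $c_{I,I',j}$ is a form in the middle and extra factors. The columns of these factors are identically distributed, so the law of $|c_{I,I',j}|$ does not depend on $J$, $s$ or the partition.

After removing the exponentials in (5.3), the terms are therefore forms of order at most $r(n'+2)$ whose log-moduli have a common mean $\mu$. There are at most $C_rm^r$ of them. By (2.1), the largest deviation from $\mu$ is $O(\sigma)$. Thus, simultaneously for all $J$, the largest terms of $\theta^J_{\ell1}$ and $\theta^J_{\ell2}$ have log-moduli
$$
\mu+M_{k+1}(J)+O(\sigma)\qquad\text{and}\qquad\mu+M_k(J)+O(\sigma).\tag{5.4}
$$

Next we rule out cancellation. Let $y_j$ be the entry in row $0$ and column $j$ of the $Y$-factor of the $\ell$th middle mode. Since $S_1$ and $S_2$ do not use $e_0$, the coefficient $c_{I,I',j}$ is $y_j$ times a quantity that involves none of the $y_i$. For fixed $J$, the terms of $\theta^J_{\ell1}$ and $\theta^J_{\ell2}$ are therefore pairwise distinct monomials of equal degree in the $g_{is}$ and $y_i$. Apply Lemma 2.2 conditionally on all other variables. For any $\rho$ depending only on $X$, we get
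$$
\log|\theta^{J_0}_{\ell1}+\rho\theta^{J_0}_{\ell2}|=\mu+M_k(J_0)+\max\{t_\ell,\log|\rho|\}+O(\sigma).\tag{5.5}
$$
The same argument, using row $0$ of the $X$-factor of the last middle mode, gives
$$
\log|\tilde\theta_{\ell2}|=\tilde\mu+\tilde M_k+O(\sigma),\qquad\log|\rho_\ell|=\tilde t_\ell+O(\sigma).\tag{5.6}
$$
Neither $\mu$ nor $\tilde\mu$ depends on the exponents.

By (5.4), (5.6) and dominance, the logarithm of the denominator in (5.1) is at most
$$
2\mu+2M_k(J_0)+2\max\{t_\ell,\tilde t_\ell\}+O(\sigma).
$$
The summands of the numerator are distinct monomials of degree $2r$ in the $g_j$. Lemma 2.2 lets us retain only the summand $J_0$. By (5.5) and (5.6), the log-modulus of the numerator is then at least
$$
2\mu+2M_k(J_0)+\max\{t_\ell,\tilde t_\ell\}+\max\{t_\ell,\tilde t_{\ell+1}\}+O(\sigma).
$$
Subtracting and summing over $\ell$ proves the lemma. ∎

The quantity $G$ has a simple meaning. Let $t_-$ and $t_+$ be the second smallest and second largest of the differences $A_{j1}-A_{j2}$, $j\in J_0$. Then $t_\ell=t_-$ for odd $\ell$ and $t_\ell=t_+$ for even $\ell$. Define $\tilde t_\pm$ in the same way from $\tilde A$.

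Suppose that $[t_-,t_+]\cap[\tilde t_-,\tilde t_+]$ has length $\lambda>0$. Two consecutive terms of $G$ that do not involve $\tilde t_n$ add up to
$$
\tilde t_+-\max\{t_-,\tilde t_-\}+t_+-\max\{t_+,\tilde t_+\}=\lambda .
$$
For odd $n$, it follows that
$$
G\ge\tfrac12(n-1)\lambda-|\tilde t_-|.\tag{5.7}
$$

### 5.4. The typical error

Put $\pi_r=1-2(r^2+1)/\binom{2r}{r}$. Then $\pi_r\ge\pi_4=18/35>1/2$ for all $r\ge4$, and $\pi_{10}>0.998$.

**Theorem 5.4 (Superexponential error).** *For $r\ge4$ and $\epsilon>0$ there are $c>0$ and $d_0$, depending only on $r$ and $\epsilon$, with the following property. Let $d\ge d_0$, let $p\ge0$ satisfy $\log m\le d^{1/9}$, and take any index tree of depth $d-1$, such as the TT tree. Then some tensor $\mathcal T\ne0$, with mode sizes at most $r-1$ and ranks at most $r+1$, satisfies*
$$
\mathbb P\Big(\|\mathcal T-\widehat{\mathcal T}\|_F\ge\exp\Big(\frac{c\,d^{3/2}}{\log^4m}\Big)\|\mathcal T\|_F\Big)\ge\pi_r-\epsilon .
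$$

*Proof.* Constants may depend on $r$ and $\epsilon$, and $d$ is large. Take $K=\lfloor c_1d/\log^2m\rfloor$, and let $n$ be the largest odd integer below $c_2K/\log m$. The small constants $c_1$ and $c_2$ are chosen below. Then $K_0\ge d/2$, there are no extra modes, and $\sigma\le2\sqrt{c_2K}$.

Condition on all but one factor in each of the scalar, left and right groups. This gives (5.3), with the signs absorbed into the normal variables. The exponents are independent sums of independent copies of $\log|g|$. Each $W_j$ has $K_0-1$ summands, and each of the other exponents has $K-1$.

*Step 1: a dominant set.* Let $J_0$ index the $r$ largest $W_j$. If $p=0$, it is trivially dominant. Otherwise, let $x>y$ be the $r$th and $(r+1)$th largest of the standardized $W_j$, and let $\Psi$ be the survival function of one standardized $W_j$.

The variables $\Psi(x)$ and $\Psi(y)$ are uniform order statistics, and their ratio has distribution function $z^r$ on $[0,1]$. Hence, for a small constant $b>0$, with probability at least $1-\epsilon$,
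$$
\Psi(x)\ge b/m,\qquad\Psi(y)\ge e^b\Psi(x).
$$
Cramér's theorem [11, section XVI.7] applies to standardized sums of $N$ independent copies of a variable whose moment generating function is finite near zero. It states that their upper tail is asymptotic to the normal tail for arguments $o(N^{1/6})$. Together with the central limit theorem, it shows that the ratio of $\Psi$ to the normal tail tends to one uniformly on $(-\infty,d^{1/7}]$.

Since $\log m\le d^{1/9}$, the first inequality forces $x\le C\sqrt{\log m}$. The normal hazard rate on $(-\infty,x]$ is at most $1+\max\{x,0\}$, so the second gives $x-y\ge c/\sqrt{\log m}$. The corresponding gap between the $W_j$ is thus at least $c\sqrt{d/\log m}$, with $c$ independent of $c_1$.

By (2.1), with probability at least $1-\epsilon$,
$$
\max_{j,s}|A_{js}-\mathbb EA_{js}|\le C\sqrt{K\log m}\le C\sqrt{c_1d/\log m}.
$$
For small $c_1$, the gap exceeds $2r$ times this maximum. Then $J_0$ is dominant.

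*Step 2: overlapping intervals.* The set $J_0$ is independent of $A$ and $\tilde A$. The two families of $r$ differences that define $t_\pm$ and $\tilde t_\pm$, divided by $\sqrt K$, therefore converge to $2r$ independent, identically distributed normal variables.

In the limit, the two intervals are disjoint exactly when at least $r-1$ of the $r$ smallest values belong to one family. This occurs for $2(r^2+1)$ of the $\binom{2r}{r}$ equally likely interleavings. Otherwise, since $r\ge4$, their intersection almost surely has positive length.

Thus, for a small constant $c_3$, with probability at least $\pi_r-\epsilon$ we have $\lambda\ge c_3\sqrt K$ and $|\tilde t_-|\le\sqrt K/c_3$. By (5.7), $G\ge c_3n\sqrt K/3$. Choose $c_2$ so small that $C_r\sigma/\epsilon\le c_3\sqrt K/6$. Lemma 5.3 and Markov's inequality give, with probability at least $\pi_r-4\epsilon$,
$$
\log|F(0)|\ge c_3n\sqrt K/6\ge c\,d^{3/2}/\log^4m .
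$$

*Step 3: a fixed value of $\eta$.* The entries of $\omega_\ell$ are forms of order $rd$ with integer coefficients, so their norms are at least one. The entries of $\omega'_\ell$ have second moments at most $e^{Cd}$. By Lemma 2.1(a), Markov's inequality and a union bound, the hypothesis of Lemma 5.2 holds with $\eta_0=e^{-Cd}$, except with probability $\epsilon$.

Lemma 5.2, Markov's inequality and Fubini's theorem now give a deterministic $\eta\in[\eta_0/2,\eta_0]$ such that, with probability at least $\pi_r-6\epsilon$,
$$
\log\big(\|\widehat{\mathcal T}_\eta\|_F/\|\mathcal T_\eta\|_F\big)\ge c\,d^{3/2}/\log^4m-Cd .
$$
The first term is at least $cd^{19/18}$, so it absorbs the second. The triangle inequality and a rescaling of $\epsilon$ finish the proof. ∎

Fix $r\ge4$ and $p$. Since $\varepsilon_r\le\|\mathcal T\|_F$, Theorems 4.2 and 5.4 show that the worst-case median error for TT is $\exp(\Theta(d^{3/2}))$, whether it is measured relative to $\|\mathcal T\|_F$ or to $\varepsilon_r$.

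The growth comes from composing the oblique projections. If each $P_v$ is replaced by $Q_vQ_v^T$, the error is at most $\sum_v\|E_v\|_F$, whose median is at most $e^{O(d)}\varepsilon_r$ by (4.2).

### 5.5. The expected error

**Theorem 5.5 (Unbounded moments).** *Let $r\ge4$ and $p\ge0$, and take any index tree of depth $L\ge4$. Construct $\mathcal T_\eta$ with $K_0=K=1$ and $n=L-2$.*

*(a) If $q(L-4)>p+8$, then $\sup_{0<\eta\le1}\mathbb E\|\mathcal T_\eta-\widehat{\mathcal T}_\eta\|_F^q=\infty$.*

*(b) If $q(L-3)\ge r+p+8$, then $\mathbb E\|\mathcal T_1-\widehat{\mathcal T}_1\|_F^q=\infty$.*

*Proof.* Let $\delta=e^{-\lambda}\in(0,1)$. Constants in this proof do not depend on $\delta$. In (5.3), take $W_j=-\lambda$ for $j>r$, take
$$
A_{12}=A_{22}=A_{31}=A_{41}=-\lambda,
$$
and give the same four entries of $\tilde A$ this value. All other exponents are zero.

The resulting law $\mathbb P_\delta$ is obtained by multiplying $p+8$ Gaussian entries by $\delta$. The density of $\delta g$ is at most $\delta^{-1}$ times that of $g$. Hence $\mathbb P\ge\delta^{p+8}\,\mathbb P_\delta$.

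For $J_0=\{1,\dots,r\}$, both $M_k(J_0)$ and $\tilde M_k$ equal $0$ for $2\le k\le r-2$, and $-\lambda$ for $k=1$ and $k=r-1$. Every other $J$ has $M_k(J)\le-\lambda$, so $J_0$ is dominant. We have $t_\pm=\tilde t_\pm=\pm\lambda$, and direct summation gives $G=(n-1)\lambda$ for either parity of $n$.

By (5.5) and (5.6), $\log|\omega_\ell^{J_0}|+\lambda$ is bounded in $L^1(\mathbb P_\delta)$. The second moments of $\omega'_\ell$ are bounded as well. Together with Lemma 5.3, this shows that, with $\mathbb P_\delta$-probability at least $3/4$,
$$
|F(0)|\ge c\delta^{-(n-1)}\qquad\text{and}\qquad c\delta\|\omega'_\ell\|_2\le\|\omega_\ell\|_2\quad\text{for all }\ell .
$$
By Lemma 5.2 and Fubini's theorem, there is a deterministic $\eta\in[c\delta/2,c\delta]$ for which $|F(\eta)|\ge c'\delta^{-(n-1)}$ with $\mathbb P_\delta$-probability at least $1/2$. Therefore
$$
\mathbb P\big(|F(\eta)|\ge c'\delta^{-(L-3)}\big)\ge\tfrac12\delta^{p+8}.\tag{5.8}
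$$
It follows that $\mathbb E\|\widehat{\mathcal T}_\eta\|_F^q\ge c\,\delta^{p+8-q(L-4)}$. The norms of the $\mathcal T_\eta$ are bounded, so letting $\delta\to0$ proves (a).

For (b), multiply row $0$ of the $X$-factor of the last middle mode by $\eta$. In (5.2), this turns $F(1)$ into $F(\eta)$. The row has $r$ entries, so the same comparison of densities and (5.8) give
$$
\mathbb P\big(|F(1)|\ge c'\delta^{-(L-3)}\big)\ge\tfrac12\eta^r\delta^{p+8}\ge c\,\delta^{r+p+8}.
$$
A finite $q$th moment would force $x^q\,\mathbb P(|F(1)|\ge x)\to0$ as $x\to\infty$. This is impossible when $q(L-3)\ge r+p+8$. ∎

Take $q=1$. For $p\le L-13$, no bound $\mathbb E\|\mathcal T-\widehat{\mathcal T}\|_F\le C\|\mathcal T\|_F$ holds, even if $C$ may depend on the tree, the ranks and the mode sizes. For $p\ge L$, Theorem 4.3 gives quasi-optimality. As a concrete case of (b), rounding the zero-one tensor train $\mathcal T_1$ of order $19$ from rank $5$ to rank $4$, with $p=3$, has infinite expected error.

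This divergence requires shared factors. If each $Y_v$ is built from fresh factors, then the terms of the product in
$$
\|\widehat{\mathcal T}\|_F\le\|\mathcal T\|_F\prod_v\|Y_v\|_2\|(Y_v^TQ_v)^\dagger\|_2
$$
are independent given $X$. Lemma 2.3 and Hölder's inequality then make every moment of order below $p+1$ finite, on every tree.

## 6. Conclusions

The exponential error bound of Bucci and Verzella does not extend to their Khatri–Rao sketchings with Gaussian factors. For tensor trains with fixed $r\ge4$ and $p$, the correct worst-case scale of the median error is $\exp(\Theta(d^{3/2}))$, and polynomial oversampling does not restore an exponential bound. On an arbitrary tree with $r\ge4$, a guarantee in expectation requires about one oversampling column per level. These results are consistent with the rounding experiments of [7], where $L=3$ and $p=10$.

The lower bounds do not cover $r\le3$, and an additive gap remains between $p\le L-13$ and $p\ge L$. They also concern exact pseudoinverses. The example in Theorem 5.4 has an exponentially small parameter $\eta$, and we make no claim about the truncated pseudoinverses used in the stabilized variant of TTNN.

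## References

1. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, SODA, 2020.
2. H. Al Daas et al., *Randomized algorithms for rounding in the tensor-train format*, SIAM J. Sci. Comput. 45 (2023).
3. H. Al Daas, G. Ballard, L. Grigori, M. Martinez Aguilar, A. K. Saibaba, B. D. Verma, *Adaptive randomized tensor train rounding using Khatri-Rao products*, arXiv:2511.03598.
4. L. Beretta, C. Musco, *A tight analysis of Khatri-Rao oblivious subspace embeddings*, arXiv:2608.28094.
5. A. Bucci, S. Güttel, J. W. Pearson, *Fast matrix-vector products in tensor-train format via structured sketching*, arXiv:2610.23451.
6. A. Bucci, L. Robol, *A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format*, arXiv:2309.02877.
7. A. Bucci, G. Verzella, *Randomized algorithms for streaming low-rank approximation in tree tensor network format*, arXiv:2412.06111.
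8. C. Camaño, E. N. Epperly, R. A. Meyer, J. A. Tropp, *Faster linear algebra algorithms with structured random matrices*, arXiv:2508.21189.
9. A. Carbery, J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001).
10. P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009.
11. W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
12. N. Halko, P.-G. Martinsson, J. A. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).
13. X. Hu, G. Paouris, *Small ball probabilities for simple random tensors*, arXiv:2403.20192.
14. D. Kressner, B. Vandereycken, R. Voorhaar, *Streaming tensor train approximation*, SIAM J. Sci. Comput. 45 (2023).
15. C. K. Majumdar, D. K. Ghosh, *On next-nearest-neighbor interaction in linear chain. I*, J. Math. Phys. 10 (1969).
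16. R. A. Meyer, W. Swartworth, D. P. Woodruff, *Understanding the Kronecker matrix-vector complexity of linear algebra*, ICML, 2025.
17. Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392.
18. A. K. Saibaba, B. D. Verma, G. Ballard, *Improved analysis of Khatri-Rao random projections and applications*, arXiv:2507.23207.
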